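# Taut Strings as Simultaneous Near-Minimizers of Besov Norms: Theory and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The taut string of order $m$ minimizes the $L^2$-norm of the $m$-th derivative among the functions lying between two arbitrary obstacles on a compact interval. We prove that it belongs to the closed convex hull of the spline interpolants of every continuous function between the obstacles. Consequently, up to constants independent of the obstacles, it minimizes all $L^p$-norms of the $m$-th derivative, and it minimizes the norm of $B^s_{p,q}$, $1\le p,q\le\infty$, if and only if $m-1<s-1/p<m$. No rule for selecting a function can do the same for two Besov spaces whose positive indices $s-1/p$ are separated by an integer. Under Gaussian noise, a taut string with order and radius matched to the signal's smoothness attains minimax rates in an explicit range of positive and negative norms. This extends taut string plug-in recovery to conditionally stable ill-posed problems.

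**Key words:** taut string; double obstacle problem; spline interpolation; Besov spaces; inverse problems

**MSC (2020):** 41A15, 46E35, 49J40, 62G08, 65J20

## 1 Introduction

Let $\mathcal A$ be a possibly nonlinear operator mapping an unknown state $x$ to an integrable function on $(0,1)$,
$$y=\mathcal A(x).\tag{1.1}$$
Suppose $y$ is observed through the local averages
$$y_k=n\int_{t_{k-1}}^{t_k}y(t)\,dt+\sigma\xi_k,\qquad t_k=k/n,\quad 1\le k\le n,\tag{1.2}$$
with iid standard normal $\xi_k$. Kim, Pokojovy and Wan [14] recover $x$ in two steps:

I) Estimate $y$ by the slope of the taut string through a tube around the cumulative data.

II) Solve Equation (1.1) with this estimate in place of $y$.

They obtain the rate $n^{-1/2}$ when $\mathcal A^{-1}$ is Lipschitz on a negative Sobolev space, an assumption they regard as restrictive. Ill-posed problems are typically stable only in positive norms and under a smoothness bound. Step I) is then useful only if the string inherits the smoothness of the signal. Theorem A.3 of [14] points in this direction. It asserts, without proof, that the string inherits fractional Sobolev regularity from the obstacles and depends on them nonexpansively in $L^p$. We settle the underlying question: *in which norms is a taut string as smooth as every other function in its tube?*

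For arbitrary obstacles $\varphi,\psi\colon[0,1]\to[-\infty,\infty]$, consider the tube
$$\mathcal K=\{v\in C[0,1]\mid\varphi\le v\le\psi\}.\tag{1.3}$$
Its taut string $u$ of order $m$ minimizes $\int_0^1|v^{(m)}|^2$ over $\mathcal K$. Ties and tubes of infinite energy are treated in Section 2.2. Order one with pinned ends gives the classical taut string. We prove the following, for $1\le p,q\le\infty$.

1) For every $F\in\mathcal K$, the string $u$ is a limit of convex combinations of spline interpolants of $F$. This characterizes the convex, lower semicontinuous functionals that $u$ minimizes in all tubes.

2) We have $\|u^{(m)}\|_{L^p}\le C_m\|F^{(m)}\|_{L^p}$ for all $F\in\mathcal K\cap W^{m,p}$. The bound $\|u\|_{B^s_{p,q}}\le C\|F\|_{B^s_{p,q}}$ holds uniformly over all tubes exactly when
$$m-1<s-\tfrac1p<m.\tag{1.4}$$

3) No selection of a function from the tube is near-optimal in two Besov spaces from different strips (1.4). Taut strings thus achieve all the simultaneous optimality that is possible among these spaces.

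It is classical that the first-order string minimizes $\int\phi(v')$ for every convex $\phi$; see Dantzig [6], Veinott [24] and the later accounts [16, 26]. It also minimizes the total variation and the number of extremes of the slope [7, 17]. Overgaard [19] bounds the variation of the slope locally by that of the data. Recent work concerns pointwise formulas and limit laws [13, 27]. We know of no minimality result in fractional norms.

Higher-order strings appear in [18]. When the constraints are interpolation conditions, the $L^p$-bound in 2) is Shadrin's solution of de Boor's conjecture [22], on which we rely; see also Volkov [25]. That theorem compares a spline with functions having the same values at its knots. A competitor in a tube need not agree with $u$ at any knot. Near-minimizers for a given pair of spaces are constructed in [15], and selections with nearly least $C^m$-norm are studied in [11]. Soft thresholding is simultaneously minimal in Besov norms [9], but for constraints on wavelet coefficients. The strip (1.4) is familiar from dyadic averaging operators [12].

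That a weighted least squares fit is a convex combination of interpolants goes back to Jacobi; see [2] and, for graph Laplacians, [21]. Our key observation is that the Lagrange multipliers of the obstacle problem exhibit $u$ as such a fit to *any* $F\in\mathcal K$.

The paper is organized as follows. Section 2 proves 1)–3) and a stability theorem. Section 3 applies them to Equations (1.1) and (1.2). Section 4 gives examples and revisits [14, Theorem A.3]. The Appendix contains the required estimates for spline projections.

## 2 Taut Strings and Simultaneous Minimality

### 2.1 Functional Spaces

Throughout, $m\ge1$ is an integer, $1\le p,q\le\infty$ and $1/p+1/p'=1$. Spaces written without a domain are taken over $(0,1)$, and a norm is infinite outside its space. We use the following standard facts [1, 23].

- With Littlewood–Paley operators $(\Lambda_j)_{j\ge0}$ having real even symbols, the norm of $f$ in $B^s_{p,q}(\mathbb R)$ is the $\ell^q$-norm of $(2^{js}\|\Lambda_jf\|_{L^p})_j$. The space $B^s_{p,q}$ consists of restrictions. For noninteger $s>0$, $B^s_{p,p}$ is the Sobolev–Slobodeckij space $W^{s,p}$.

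- Balls are closed under distributional limits. The norm of $B^{-s}_{p',q'}(\mathbb R)$ is equivalent to the supremum of the pairings with Schwartz functions in the unit ball of $B^s_{p,q}(\mathbb R)$.

- Under (1.4), $B^s_{p,q}$ embeds compactly into $C^{m-1}[0,1]$.

- Every $f\in B^{s-m}_{p,q}(\mathbb R)$ has an $m$-fold primitive $G$ with
$$\|G\|_{B^s_{p,q}}\le C\|f\|_{B^{s-m}_{p,q}(\mathbb R)}.\tag{2.1}$$
Indeed, divide the high frequencies by $(i\xi)^m$ and integrate the smooth remainder.

- Let $\mathcal P$ denote the polynomials of degree less than $m$. By Newton's formula, the interpolation polynomial $P$ of least degree for $G$ at no more than $m$ points of $[0,1]$ satisfies, in any fixed norm on $\mathcal P$,
$$\|P\|\le C\|G\|_{C^{m-1}[0,1]}.\tag{2.2}$$

### 2.2 The Taut String of Order $m$

Let $J(v)=\int_0^1|v^{(m)}|^2$, with $J=\infty$ outside $W^{m,2}$. All tubes are assumed nonempty.

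**Lemma 2.1.** *A tube contains at most one minimizer of $J$ with $0<J<\infty$.*

*Proof.* By strict convexity in $v^{(m)}$, two distinct minimizers have the form $v\pm P$ with $0\ne P\in\mathcal P$, and $v$ is also a minimizer. For each polynomial $\chi$ and small $|\epsilon|$, the function $v+\epsilon P\chi$ lies in the tube. Hence $\int v^{(m)}(P\chi)^{(m)}=0$. By Euclidean division, every polynomial is of the form $P\chi$ plus an element of $\mathcal P$. Thus $v^{(m)}=0$. □

If a tube meets $\mathcal P$, we single out its element of $\mathcal P$ with least $L^2$-norm as *the* minimizer.

For a finite set $T\subset[0,1]$, let $\mathcal K_T$ be the tube obtained by keeping only the constraints at $T$. The least energy for prescribed values on $T$ is a nonnegative quadratic form, which attains its infimum on a box. So $\mathcal K_T$ has a minimizer $u_T$.

When the constraints read $v=F$ on a finite set $\Delta$, we denote the minimizer by $I_\Delta F$. It is linear in $F$. For $|\Delta|\ge m$, it is the natural interpolating spline of degree $2m-1$. For $|\Delta|\le m$, it lies in $\mathcal P$.

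Since $C[0,1]$ is separable, countably many constraints suffice to define $\mathcal K$. Fix finite sets $\{0,1\}\subset T_1\subset T_2\subset\cdots$ with $\mathcal K=\bigcap_N\mathcal K_{T_N}$.

**Definition 2.2.** *A taut string of order $m$ in $\mathcal K$ is a uniform limit point of $(u_{T_N})_N$.*

Every taut string lies in $\mathcal K$. If $\mathcal K$ meets $W^{m,2}$, lower semicontinuity shows that it is the minimizer of $J$ described above. It is then unique and independent of $(T_N)$. The definition also covers tubes too narrow to contain a function of finite energy. Existence is part of Theorem 2.6.

### 2.3 The Taut String as an Average of Interpolants

**Lemma 2.3.** *Let $T$ be finite, $u\in W^{m,2}$ and $F\in C[0,1]$. Suppose there are numbers $(\mu_t)_{t\in T}$, not all zero, with*
$$\int_0^1u^{(m)}h^{(m)}=\sum_{t\in T}\mu_th(t)\quad(h\in W^{m,2}),\qquad \mu_t\big(F(t)-u(t)\big)\ge0\quad(t\in T).\tag{2.3}$$
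*Then $u$ is a convex combination of functions $I_\Delta F$ with $\Delta\subset T$. Each $\Delta$ can be taken to contain all $t\in T$ with $u(t)=F(t)$.*

*Proof.* For weights $w\in[0,\infty]^T$ with at least $m$ positive entries, let $v_w$ minimize
$$J(v)+\sum_{w_t<\infty}w_t\big(v(t)-F(t)\big)^2\quad\text{subject to }v(t)=F(t)\text{ whenever }w_t=\infty.\tag{2.4}$$
The problem is strictly convex and coercive, so $v_w$ is well defined.

Set $w_t=\infty$ if $u(t)=F(t)$, and $w_t=\mu_t/(F(t)-u(t))$ otherwise. These weights are nonnegative by (2.3). Since $\sum\mu_t\delta_t$ is nonzero and annihilates $\mathcal P$, at least $m+1$ of them are positive. The first identity in (2.3) gives the Euler equation of (2.4). Hence $u=v_w$.

We show that every $v_w$ is a convex combination of the required kind, by induction on the number of weights in $(0,\infty)$. Let $\Delta=\{t\mid w_t>0\}$. If there is no such weight, or if $|\Delta|=m$, then $v_w=I_\Delta F$.

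Otherwise, choose $t$ with $0<w_t<\infty$. Let $v_0$ and $v_\infty$ be the solutions with $w_t$ replaced by $0$ and $\infty$. Minimize the functional without its $t$-term under the extra constraint $v(t)=c$. The minimizer depends affinely on $c$, and the minimum is a strictly convex quadratic in $c$ with vertex at $v_0(t)$. Adding $w_t(c-F(t))^2$ moves the vertex to a point between $v_0(t)$ and $F(t)$. Thus $v_w$ lies on the segment from $v_0$ to $v_\infty$, and the induction hypothesis applies to both ends. Infinite weights are never changed, which proves the last assertion. □

**Theorem 2.4.** *Let $u$ be a taut string of order $m$ in $\mathcal K$. For every $F\in\mathcal K$,*
$$u\in\overline{\operatorname{conv}}\,\{I_\Delta F\mid\Delta\subset[0,1]\text{ finite}\},$$
*with closure in $C[0,1]$. For each $u_T$, no closure is needed. If $m=1$ and the tube is pinned at $0$ and $1$, only sets $\Delta\supset\{0,1\}$ are needed.*

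*Proof.* It suffices to treat $u=u_T$.

Suppose $J(u)>0$. The constraints are finitely many and affine, so Lagrange multipliers $\mu_t$ exist and satisfy the identity in (2.3). They do not all vanish. If $\mu_t>0$, then $u(t)=\varphi(t)\le F(t)$. If $\mu_t<0$, then $u(t)=\psi(t)\ge F(t)$. Hence Lemma 2.3 applies.

Suppose $J(u)=0$. Then $u$ minimizes $\|v\|_{L^2}^2$ over $\mathcal K_T\cap\mathcal P$. Its multipliers obey the same sign conditions. By Carathéodory's theorem for cones, at most $m$ of them need to be nonzero. Repeat the preceding induction on these points, in the space $\mathcal P$ and with $\|v\|_{L^2}^2$ in place of $J$. All the problems are now strictly convex, and the point evaluations are independent. The induction ends at polynomial interpolants of least norm, which are the functions $I_\Delta F$ with $|\Delta|\le m$.

In the pinned case with $m=1$, we have $u=F$ at $0$ and $1$. Use the last assertion of Lemma 2.3 if $J(u)>0$. Otherwise, $u=I_{\{0,1\}}F$. □

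**Corollary 2.5.** *Let $\Phi\colon C[0,1]\to[0,\infty]$ be convex and lower semicontinuous, and let $C\ge1$. The following are equivalent.*

*a) $\Phi(u)\le C\,\Phi(F)$ for every tube $\mathcal K$, every taut string $u$ of order $m$ in $\mathcal K$, and every $F\in\mathcal K$.*

*b) $\Phi(I_\Delta F)\le C\,\Phi(F)$ for all finite $\Delta$ and all $F\in C[0,1]$.*

*For $m=1$, the equivalence persists with pinned tubes in a) and $\Delta\supset\{0,1\}$ in b).*

*Proof.* Theorem 2.4 shows that b) implies a). Conversely, consider the tube between $\min(F,I_\Delta F)$ and $\max(F,I_\Delta F)$. It contains $F$ and $I_\Delta F$, and all its elements equal $F$ on $\Delta$. Its taut string is therefore $I_\Delta F$. □

### 2.4 The Sharp Range of Minimality

**Theorem 2.6.** *For taut strings $u$ of order $m$, the following assertions hold.*

*a) There is a constant $C_m$, with $C_1=1$ and $C_2=3$, such that $F\in\mathcal K\cap W^{m,1}$ implies $u\in W^{m,1}$ and*
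$$\int_0^1\phi\big(|u^{(m)}|/C_m\big)\le\int_0^1\phi\big(|F^{(m)}|\big)$$
*for every convex $\phi\colon[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. In particular, $\|u^{(m)}\|_{L^p}\le C_m\|F^{(m)}\|_{L^p}$ for all $1\le p\le\infty$.*

*b) Under (1.4), every tube meeting $B^s_{p,q}$ has a taut string, and each of its taut strings satisfies*
$$\|u\|_{B^s_{p,q}}\le C(m,s,p,q)\inf_{F\in\mathcal K}\|F\|_{B^s_{p,q}}.\tag{2.5}$$

*c) If (1.4) fails, no constant makes (2.5) true for all tubes, even with continuous obstacles and smooth $F$.*

*Proof.* a) By Equation (A.1) and Lemma A.2, $(I_\Delta F)^{(m)}=P_\Delta F^{(m)}$, where $P_\Delta$ has a symmetric kernel $k$ with $\int|k(t,t')|\,dt'\le C_m$. Jensen's inequality gives the claim for $I_\Delta F$, and Theorem 2.4 gives it for $u_{T_N}$. Choosing a superlinear $\phi$ with finite right-hand side shows that the functions $u_{T_N}^{(m)}$ are uniformly integrable. They therefore converge weakly in $L^1$ along the subsequence defining $u$. Weak lower semicontinuity finishes the proof, with $p=\infty$ obtained as a limit.

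b) We first show that $\|I_\Delta F\|_{B^s_{p,q}}\le C\|F\|_{B^s_{p,q}}$. For $|\Delta|<m$, this follows from Equation (2.2), since $I_\Delta F$ has least $L^2$-norm among the interpolants in $\mathcal P$.

Let $|\Delta|\ge m$. By Proposition A.3 and Equation (2.1), $(I_\Delta F)^{(m)}$ has an $m$-fold primitive $G$ with $\|G\|_{B^s_{p,q}}\le C\|F\|_{B^s_{p,q}}$. The polynomial $I_\Delta F-G\in\mathcal P$ interpolates $F-G$ at $m$ points. Equation (2.2) bounds it as required.

By Theorem 2.4, the same bound holds for all $u_{T_N}$. Compactness yields limit points, and closedness of balls yields (2.5).

c) Put $a=s-m$ and suppose (2.5) holds. The tubes used in Corollary 2.5 give
$$\|(I_\Delta F)^{(m)}\|_{B^a_{p,q}}\le C\|F\|_{B^s_{p,q}}\quad\text{for all finite }\Delta\text{ and smooth }F.\tag{2.6}$$
Fix an interval $E\subset[1/4,3/4]$. Let $\Delta$ have $2m$ points, with $m$ tending to each endpoint of $E$. The $m$ associated B-splines converge in $L^2$ to the Bernstein polynomials on $E$, extended by zero. Hence $P_\Delta f\to Q_Ef$, where $Q_E$ is the orthogonal projection onto $\mathbf 1_E\mathcal P$. Equations (2.1), (2.6) and (A.1) imply
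$$\|Q_Ef\|_{B^a_{p,q}(\mathbb R)}\le C\|f\|_{B^a_{p,q}(\mathbb R)}\tag{2.7}$$
for Schwartz functions $f$, uniformly in $E$. Here we used that $Q_Ef$ is supported in $[1/4,3/4]$.

Since $Q_E$ is symmetric, (2.7) also holds for the indices $(-a,p',q')$. The failure of (1.4) means that $a\ge1/p$ or $-a\ge1/p'$. It therefore suffices to exclude $a\ge1/p$.

If $f=1$ on $E$, then $Q_Ef=\mathbf 1_E$. For large $j$, we have $\|\Lambda_j\mathbf 1_E\|_{L^p}\asymp2^{-j/p}$, with constants independent of $E$. This forces $a=1/p$ and $q=\infty$, in which case the norm of $\mathbf 1_E$ is at least some $c>0$.

Choose $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ near zero and $\int\chi=0$, and put
$$f_N(t)=\sum_{j=1}^N\chi\big(2^j(t-\tfrac12)\big).$$
Smoothness and the vanishing mean give $\|\Lambda_k[\chi(2^j\cdot)]\|_{L^p}\le C2^{-k/p-|j-k|}$. Thus $(f_N)$ is bounded in $B^{1/p}_{p,\infty}(\mathbb R)$. But $f_N=N$ on a small interval $E$, so (2.7) gives $cN\le C$ for all $N$, a contradiction. □

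**Remark 2.7.** *Passenbrunner and Shadrin [20] bound spline projections pointwise by the Hardy–Littlewood maximal function $\mathcal M$, uniformly in the knots. The limits in Lemma A.2 and Theorem 2.6 a) preserve this bound. Hence $|u^{(m)}|\le C(m)\,\mathcal M(F^{(m)})$ almost everywhere for every $F\in\mathcal K\cap W^{m,1}$.*

The restriction to one strip is not a defect of the taut string.

**Theorem 2.8.** *Let $\mathfrak B$ be a family of spaces $B^s_{p,q}$ whose indices $s-1/p$ are positive and noninteger. The following are equivalent.*

*a) There are constants $(C_B)_{B\in\mathfrak B}$ such that every tube meeting a member of $\mathfrak B$ contains a function $v$ with $\|v\|_B\le C_B\inf_{F\in\mathcal K}\|F\|_B$ for all $B\in\mathfrak B$.*

*b) All members of $\mathfrak B$ satisfy (1.4) with the same $m$.*

*Proof.* Theorem 2.6 shows that b) implies a). If b) fails, there are $B_0,B_1\in\mathfrak B$ and an integer $m$ with $0<s_0-1/p_0<m<s_1-1/p_1$. Let $\chi\in C_c^\infty(-1,1)$ equal one near zero, and set
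$$F_1(t)=(t-\tfrac12)^m,\qquad F_0(t)=F_1(t)\,\chi\big((t-\tfrac12)/\epsilon\big).$$
Scaling gives $\|F_0\|_{B_0}\le C\epsilon^{m-s_0+1/p_0}\to0$ as $\epsilon\to0$.

Apply a) to the tube between $\min(F_0,F_1)$ and $\max(F_0,F_1)$. The resulting functions $v_\epsilon$ tend to zero in $B_0$ and are bounded in $B_1$, which embeds compactly into $C^m[0,1]$. Hence $v_\epsilon\to0$ in $C^m[0,1]$. However, $v_\epsilon=F_1$ near $1/2$, so $v_\epsilon^{(m)}(1/2)=m!$. □

The same range governs the dependence on the position of the tube.

**Theorem 2.9.** *Let $h\in C[0,1]$, and suppose $\mathcal K$ and $\mathcal K+h$ both meet $W^{m,2}$. Their taut strings $u$ and $\tilde u$ satisfy $\|(\tilde u-u)^{(m)}\|_{L^p}\le C_m\|h^{(m)}\|_{L^p}$ whenever $h\in W^{m,p}$. The estimate*
$$\|(\tilde u-u)^{(m)}\|_{B^{s-m}_{p,q}}\le C\|h\|_{B^s_{p,q}}$$
*holds with $C$ independent of $\mathcal K$ and $h$ if and only if (1.4) holds.*

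*Proof.* For constraints on a finite set $T$, let $\mu,\tilde\mu$ be the multipliers for $J$, and put $d=\tilde u-u$. Since $\tilde u-h\in\mathcal K_T$ and $u+h\in\mathcal K_T+h$,
$$\mu_t(d-h)(t)\ge0,\qquad\tilde\mu_t(h-d)(t)\ge0.$$
Thus $d$ satisfies (2.3) with $F=h$ and multipliers $\tilde\mu-\mu$. Either $d^{(m)}=0$, or $d$ is a convex combination of the functions $I_\Delta h$. The bounds for $I_\Delta$ proved above give both estimates, and these pass to the limit along $(T_N)$.

Conversely, the tube $\{v\mid v=0\text{ on }\Delta\}$ has $\tilde u-u=I_\Delta h$. The estimate then implies (2.6), which was shown to force (1.4). □

## 3 A Minimax-Rate State Recovery Strategy

Let $M(t)=\int_0^ty$ and $\varepsilon=\sigma n^{-1/2}$. With a standard Brownian motion $W$, the cumulative data of Equation (1.2) can be written as
$$y_k^\circ:=\frac1n\sum_{j\le k}y_j=M(t_k)+\varepsilon W(t_k),\qquad0\le k\le n.$$

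**Definition 3.1.** *For $\lambda>0$, let $u_n$ be the taut string of order $m$ under the constraints $|v(t_k)-y_k^\circ|\le\lambda$, $0\le k\le n$. Set $\hat y_n=u_n'$.*

This estimator is the solution of a finite-dimensional quadratic program. In terms of the smoothness $s$ of $y$, condition (1.4) for $M$ becomes
$$m-1<s+1-\tfrac1p<m.\tag{3.1}$$

The first result requires no knowledge of $s,p,q$ within this range, of the size of $y$, or of the loss. For a seminorm $\|\cdot\|_Z$, possibly taking infinite values, define
$$e_Z(R,\lambda)=\sup\Big\{\|g\|_Z\ \Big|\ \|g\|_{B^s_{p,q}}\le R,\ \max_k\Big|\int_0^{t_k}g\Big|\le\lambda\Big\}.$$
The signals $\pm g$ are both compatible with zero data. So, for cumulative errors bounded by $\lambda$, no method has worst-case error below $e_Z(R,\lambda)$ on the ball of radius $R$.

**Theorem 3.2.** *Suppose $\max_k|y_k^\circ-M(t_k)|\le\lambda$. Then, simultaneously for all $(s,p,q)$ satisfying (3.1) with $y\in B^s_{p,q}$, and for all seminorms,*
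$$\|\hat y_n\|_{B^s_{p,q}}\le C\|y\|_{B^s_{p,q}},\qquad\|\hat y_n-y\|_Z\le C\,e_Z\big(\|y\|_{B^s_{p,q}},\lambda\big),$$
*where $C=C(m,s,p,q)$. For $\lambda=c\varepsilon$, the hypothesis holds with probability at least $\mathbf P(\max_{[0,1]}|W|\le c)$.*

*Proof.* The function $M$ lies in the tube, so Theorem 2.6 b) gives the first bound. Also $|u_n-M|\le2\lambda$ on the grid, whence $|\int_0^{t_k}(\hat y_n-y)|\le4\lambda$. A fixed multiple of $\hat y_n-y$ is therefore admissible in the definition of $e_Z$. □

Minimax rates under Gaussian noise require a narrower tube, which typically does not contain $M$. We therefore supply another competitor.

**Lemma 3.3.** *Fix $K\in\mathbb N$. For $0<\tau\le1$, there is a random function $\eta$ with $\|W-\eta\|_{L^\infty}\le\sqrt\tau$ and*
$$\mathbf E\|\eta\|_{B^\rho_{\nu,1}}\le C(K,\rho,\nu)\big(1+\tau^{1/2-\rho}\big)$$
*for all $1\le\nu<\infty$ and $0<\rho<K$ with $\rho\ne1/2$.*

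*Proof.* Extend $W$ to a two-sided Brownian motion and multiply it by a smooth cutoff equal to one on $[0,1]$. Expand the product in compactly supported $C^K$ wavelets $\Psi(2^jt-k)$. Level $j$ has $O(2^j)$ nonzero coefficients $c_{jk}$. They are centered Gaussian with variance at most $C2^{-j}$, because $\int\Psi=0$.

Let $\eta$ retain the scaling terms, all levels $j\le L$, and those terms with $j>L$ for which $|c_{jk}|>2^{-j/2+(j-L)/4}$. The omitted terms sum uniformly to at most $C2^{-L/2}$. Choose $2^{-L}\asymp\tau$ so that this is at most $\sqrt\tau$. The wavelet characterization of Besov norms and Gaussian tail bounds give
$$\mathbf E\|\eta\|_{B^\rho_{\nu,1}}\le C+C\sum_{j\le L}2^{j(\rho-1/2)}+C\sum_{j>L}2^{j(\rho-1/2)}e^{-c2^{(j-L)/2}},$$
which implies the claim. □

**Theorem 3.4.** *Let $s>0$ and $p<\infty$ satisfy (3.1). Put $\beta=(s+1)/(2s+1)$ and assume $\beta\le s+1-1/p$, which is automatic for $m\ge2$. Choose $\lambda=cn^{-\beta}$ with any fixed $c>0$. Then, uniformly over $\|y\|_{B^s_{p,q}}\le R$, we have $\mathbf E\|\hat y_n\|_{B^s_{p,q}}\le C$ and*
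$$\mathbf E\|\hat y_n-y\|_{B^r_{\nu,1}}\le C\delta_n,\qquad\delta_n=n^{-\min\{\frac12,\frac{s-r}{2s+1}\}},$$
*whenever*
$$p\le\nu<\infty,\qquad0<r+1<(s+1)p/\nu,\qquad r\ne-\tfrac12.\tag{3.2}$$
*The constants are independent of $n$.*

*Proof.* Apply Lemma 3.3 with $K>s+1$ and $\tau=\min\{1,(\lambda/\varepsilon)^2\}\asymp n^{-1/(2s+1)}$. The function $F=M+\varepsilon\eta$ lies in the tube, and
$$\varepsilon\,\mathbf E\|\eta\|_{B^{s+1}_{p,1}}\le C,\qquad\varepsilon\,\mathbf E\|\eta\|_{B^{r+1}_{\nu,1}}\le C\delta_n.\tag{3.3}$$
Theorem 2.6 b) yields $\mathbf E\|u_n\|_{B^{s+1}_{p,q}}\le C$, which is the first assertion.

Put $h=u_n-F$ and $H=1+\|h\|_{B^{s+1}_{p,\infty}}$, so that $\mathbf EH\le C$. We have $|h|\le2\lambda$ on the grid, and $B^{s+1}_{p,\infty}$ embeds into $C^\beta[0,1]$. Hence $\|h\|_{L^\infty}\le Cn^{-\beta}H$.

Extend $h$ to a compactly supported function by a higher-order reflection, which preserves both norms up to constants. Hölder's inequality gives
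$$\|\Lambda_jh\|_{L^\nu}\le CHn^{-\beta}\min\Big\{1,\big(n^\beta2^{-j(s+1)}\big)^{p/\nu}\Big\}.$$
Multiply by $2^{j(r+1)}$ and sum, splitting at $2^j=n^{1/(2s+1)}$. By (3.2), both parts are geometric sums dominated by their terms at the splitting point. Thus
$$\|h\|_{B^{r+1}_{\nu,1}}\le CHn^{-(s-r)/(2s+1)}.$$
Since $\hat y_n-y=h'+\varepsilon\eta'$, Equation (3.3) completes the proof. □

The rate $\delta_n$ is minimax. For $r>-1/2$, this is the classical application of Assouad's lemma to coefficients of size $n^{-1/2}$ on the wavelet level $2^j\asymp n^{1/(2s+1)}$ (cf. [10]). For $r<-1/2$, it is the parametric lower bound. Wavelet estimators are known to attain such rates. The new point is that a single taut string attains them in all the norms (3.2).

**Corollary 3.5.** *In the setting of Theorem 3.4, let $(\mathfrak D,d)$ be a metric space of states with $\|\mathcal A(x)\|_{B^s_{p,q}}\le R$ on $\mathfrak D$. Suppose that, for some $(r,\nu)$ satisfying (3.2) and a concave nondecreasing $\omega$,*
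$$d(x_1,x_2)\le\omega\big(\|\mathcal A(x_1)-\mathcal A(x_2)\|_{B^r_{\nu,1}}\big)\qquad(x_1,x_2\in\mathfrak D).$$
*Then there is a measurable $\hat x_n$, depending on the data only through $\hat y_n$, with $\sup_{x\in\mathfrak D}\mathbf E\,d(\hat x_n,x)\le\omega(C\delta_n)$.*

*Proof.* By (3.1) and (3.2), $B^s_{p,q}$ embeds into the separable space $B^r_{\nu,1}$. Choose a sequence in $\mathfrak D$ whose images are dense in $\mathcal A(\mathfrak D)$ in that norm. Let $\hat x_n$ be its first term whose misfit to $\hat y_n$ exceeds the infimum by less than $n^{-1/2}$. Then
$$\|\mathcal A(\hat x_n)-y\|_{B^r_{\nu,1}}\le2\|\hat y_n-y\|_{B^r_{\nu,1}}+n^{-1/2}.$$
Apply Theorem 3.4 and Jensen's inequality. □

In contrast to [14, Equation (3.6)], positive values of $r$ and non-Lipschitz moduli $\omega$ are allowed.

## 4 Examples and Applications

### 4.1 Exact Minimality of the Classical Taut String

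Let $m=1$, with pinned ends, and let $p<\infty$. Here $I_\Delta$ is piecewise linear interpolation. It increases none of the following convex, lower semicontinuous functionals.

- The $p$-variation $\operatorname{Var}_p(v)$ and the Hölder seminorms of $v$. For a piecewise linear function, their suprema are attained at knots.

- The $p$-variation $\operatorname{Var}_p(v')$, defined through difference quotients over ordered nonoverlapping intervals. The slopes of $I_\Delta F$ are such quotients of $F$.

By Corollary 2.5, the taut string minimizes all of them exactly.

Now equip $X_0,X_1\subset C[0,1]$ with the norms $\|v\|_{L^\infty}+\operatorname{Var}_p(v)$ and $\|v\|_{L^\infty}+\operatorname{Var}_p(v')$. By [3], $B^{i+1/p}_{p,1}\subset X_i\subset B^{i+1/p}_{p,\infty}$. Hence $(X_0,X_1)_{\theta,q}=B^{\theta+1/p}_{p,q}$ for $0<\theta<1$.

Each $I_\Delta$ is a contraction for the interpolation norm. This norm is lower semicontinuous on $C[0,1]$, because the norm of $X_0$ is and the balls of $X_1$ are compact there. Thus *every $B^s_{p,q}$ with $p<\infty$ and $1/p<s<1+1/p$ has an equivalent norm that the classical taut string minimizes exactly.*

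### 4.2 Euler–Bernoulli Beams

For $m=2$, the taut string describes an elastic beam with free ends confined to a channel. By Theorem 2.6 a), its bending moment is within a factor of three of the least possible one in every $L^p$-norm. This includes the peak moment.

The beam also gives an ill-posed problem: recover the load $x=EI\,y^{(4)}$ from noisy deflections $y$. Let $y$ range over a ball of $B^{\kappa+4}_{p,q}$, where $\kappa>0$, $p<\infty$ and $\kappa-1/p\notin\mathbb Z$. Use Theorem 3.4 with $s=\kappa+4$, $r=4$ and $m=\lceil\kappa+5-1/p\rceil$. The direct plug-in estimate satisfies
$$\mathbf E\big\|EI\,\hat y_n^{(4)}-x\big\|_{L^\nu}\le Cn^{-\kappa/(2\kappa+9)}\qquad\text{for }p\le\nu<p(\kappa+5)/5.$$

### 4.3 Dependence on the Obstacles

We return to [14, Theorem A.3], where $m=1$ and the boundary values are those of an affine function $\ell$.

Let $0<s<1$, $sp>1$ and $\varphi,\psi\in W^{s,p}$. The competitor $F=\max(\varphi,\min(\ell,\psi))$ in Theorem 2.6 gives
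$$\|u\|_{W^{s,p}}\le C\big(\|\varphi\|_{W^{s,p}}+\|\psi\|_{W^{s,p}}+\|\ell\|_{W^{s,p}}\big).$$
This is a quantitative form of assertion b) there, for $sp>1$ and the strings of Definition 2.2.

Assertion c), nonexpansiveness in $L^p$, is false for $p<\infty$. Take $\ell=0$, $\psi=2$, and the lower obstacles $-1$ and $\max\{-1,1-|t-\frac12|/\epsilon\}$ with $\epsilon<1/4$. Their $L^p$-distance tends to zero with $\epsilon$, whereas the strings are $0$ and $1-|2t-1|$. Theorem 2.9 provides a valid stability estimate for translations of the tube. The rate in [14, Theorem 2.4] is unaffected, since it only needs the string to lie in the tube.

## 5 Conclusions

A taut string is a limit of averages of the spline interpolants of any function in its tube. Its minimality properties are therefore exactly the boundedness properties of spline interpolation. Among Besov norms, the string of order $m$ is near-optimal precisely on the strip $m-1<s-1/p<m$, and no selection can serve two strips. In the two-step approach to inverse problems, this gives control in positive norms and covers conditionally stable ill-posed problems.

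The results concern scalar constraints on an interval. The constants for $m\ge3$ are not explicit. The order and radius in Theorem 3.4 depend on the smoothness class, and we do not prove adaptation under Gaussian noise.

## A Spline Projections in 1D

For a finite set $\Delta\subset[0,1]$, let $\mathcal S_\Delta$ be the space of square-integrable splines on $\mathbb R$ of degree less than $m$ with simple knots in $\Delta$. It is spanned by the B-splines on $m+1$ consecutive points of $\Delta$, and it is trivial if $|\Delta|\le m$. Let $P_\Delta$ be the orthogonal projection onto $\mathcal S_\Delta$. Since B-splines are the Peano kernels of divided differences [4],
$$(I_\Delta F)^{(m)}=P_\Delta F^{(m)}\qquad(F\in W^{m,1}),\tag{A.1}$$
with derivatives extended by zero. We use the following published results.

**Theorem A.1** (Shadrin [22], Demko [8]; see also [20]). *Consider all splines of degree less than $m$ on a compact interval, with arbitrary simple interior knots. Let $(N_i)$ be the B-spline basis with $\sum N_i=1$. Put $\tilde N_i=N_i/\int N_i$ and $G=(\int\tilde N_iN_j)_{i,j}$. The orthogonal projection onto this space has $L^\infty$-norm at most $C_m$, and*
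$$|(G^{-1})_{ij}|\le C\gamma^{|i-j|}.$$
*The constants $C_m$, $C$ and $\gamma<1$ depend only on $m$. One may take $C_1=1$ and, by [5], $C_2=3$.*

**Lemma A.2.** *Uniformly in $\Delta$, we have $\|P_\Delta f\|_{L^\infty}\le C_m\|f\|_{L^\infty}$. For $f\in W^{1,1}(\mathbb R)$, we also have $\operatorname{Var}_1(P_\Delta f)\le C\|f'\|_{L^1}$.*

*Proof.* Let $P^L$ be the projection of Theorem A.1 on $[-L,L]$, $L>1$, with interior knots $\Delta$.

First take $f=\mathbf 1_{[t,\infty)}$. Then $P^Lf=\sum c_iN_i$ with $c=G^{-1}d$ and $d_i=\int\tilde N_if\in[0,1]$. For some $i_0$, we have $d_i=0$ for $i<i_0$ and $d_i=1$ for $i\ge i_0+m$. The rows of $G$, and hence of $G^{-1}$, sum to one. Theorem A.1 therefore gives
$$|c_i-\mathbf 1_{\{i\ge i_0\}}|\le C\gamma^{|i-i_0|}.$$
Each tail $\sum_{j\ge i}N_j$ is monotone with values in $[0,1]$. Thus $\operatorname{Var}_1(P^Lf)\le\sum_i|c_i-c_{i-1}|\le C$. Since constants are reproduced, superposition yields $\operatorname{Var}_1(P^Lf)\le C\|f'\|_{L^1}$ for $f\in W^{1,1}(\mathbb R)$.

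For $f\in L^2(\mathbb R)$, the functions $P^Lf$ are bounded in $L^2$. On each compact interval, they eventually lie in a fixed finite-dimensional space. Any local limit as $L\to\infty$ is a square-integrable spline, hence belongs to $\mathcal S_\Delta$, and its difference from $f$ is orthogonal to $\mathcal S_\Delta$. It therefore equals $P_\Delta f$, and both bounds pass to the limit. For the $L^\infty$-bound, we may assume that $f$ is supported in $[0,1]$. □

**Proposition A.3.** *Under (1.4), uniformly in $\Delta$,*
$$\|(I_\Delta F)^{(m)}\|_{B^{s-m}_{p,q}(\mathbb R)}\le C\|F\|_{B^s_{p,q}}.$$

*Proof.* Extend $F$ to $\mathbb R$ with comparable norm. Put $f=F^{(m)}$ and $a=s-m$, so that $-1/p'<a<1/p$. The series $\sum_j\Lambda_jF$ converges uniformly, and $I_\Delta$ depends linearly on finitely many values. Equation (A.1) gives
$$g:=(I_\Delta F)^{(m)}=\sum_jP_\Delta\Lambda_jf.$$

Let $\tilde\Lambda_j=\Lambda_{j-1}+\Lambda_j+\Lambda_{j+1}$, with $\Lambda_{-1}=0$, and set $A_{kj}=\tilde\Lambda_kP_\Delta\tilde\Lambda_j$. By Lemma A.2 and symmetry, these operators are uniformly bounded on $L^1$ and $L^\infty$. For $k\ge j+2$, the kernel of $\tilde\Lambda_k$ has mean zero, so
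$$\|A_{kj}v\|_{L^1}\le C2^{-k}\operatorname{Var}_1(P_\Delta\tilde\Lambda_jv)\le C2^{j-k}\|v\|_{L^1}.$$
The Riesz–Thorin theorem and the identity $A_{kj}^*=A_{jk}$ give
$$\|A_{kj}\|_{L^p\to L^p}\le C\begin{cases}2^{-(k-j)/p},&k\ge j,\\ 2^{-(j-k)/p'},&k<j.\end{cases}$$
Since $\Lambda_kP_\Delta\Lambda_j=\Lambda_kA_{kj}\Lambda_j$, we obtain
$$2^{ka}\|\Lambda_kg\|_{L^p}\le C\sum_j2^{-\epsilon|k-j|}\,2^{ja}\|\Lambda_jf\|_{L^p},\qquad\epsilon=\min\{\tfrac1p-a,\tfrac1{p'}+a\}>0.$$
Young's inequality in $\ell^q$ finishes the proof. □
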